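\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathrm P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\title{Iterated ConquerNet: Smoothed Quantile ReLU Networks\\ with Exact Minimax Rates at a Fixed Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ConquerNet estimates a conditional quantile by fitting a ReLU network under a convolution-smoothed pinball loss. Its known risk bound over Besov balls is $n^{-2s/(2s+d)}\log^3n$, and it needs a bandwidth $h$ that vanishes polynomially in $n$. We remove both the logarithmic factor and the need for a vanishing bandwidth. The network is refitted on the same data with the same $h$, using a corrected quantile level for each observation. After any fixed number $T$ of fits, the worst-case squared error for small $h$ has exact order $n^{-2s/(2s+d)}+h^{4T}$. The case $T=1$ is ConquerNet itself. With $O(\log n)$ fits, a small constant bandwidth gives the minimax rate, which a single fit of the same network cannot achieve with any comparably smooth loss of the residual. A damped version attains the minimax rate at every fixed bandwidth. It needs no smoothness of the conditional density, and each fit only has to achieve a fixed fraction of the best possible decrease of its objective.
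\end{abstract}

\section{Introduction}\label{sec:intro}

Conditional quantiles describe how covariates affect the centre and the tails of a response, and they can be estimated without moment conditions. Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\R$, and fix $\tau\in(0,1)$. The target is
\[
f^*(x)=\inf\{y:\Prob(Y\le y\mid X=x)\ge\tau\}.
\]
It is usually estimated with the pinball loss $\rho_\tau(u)=\tau u+(-u)_+$, which has a kink at zero. \citet{luo} proposed ConquerNet, which trains a ReLU network on the convolution of $\rho_\tau$ with a kernel of bandwidth $h$. Their main result (Theorem~3.1) treats bounded $f^*\in B^s_{p,q}$ with $s\ge d/p$. It bounds the squared error, with probability at least $1-e^{-\delta}\log n$, by
\begin{equation}\label{eq:old}
C(\log n)^3\max\big\{n^{-2s/(2s+d)},\,\delta/n\big\},\qquad\text{provided that}\quad h^2\lesssim n^{-s/(2s+d)}.
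\end{equation}

The condition on $h$ works against the purpose of smoothing. The curvature of the smoothed loss is of order $1/h$, so \eqref{eq:old} applies only to losses whose curvature grows polynomially in $n$. We show that polynomial growth is unavoidable when the network is fitted once. We then show that it disappears when the network is fitted a logarithmic number of times.

\subsection{Related work}

Smoothed quantile objectives go back to \citet{horowitz}. The convolution form is due to \citet{fernandes}. For linear models, \citet{he} quantify its $O(h^2)$ bias and reduce it by a one-step update with a higher-order kernel.

The closest precedent for our method is the shifted conquer loss of \citet{tan} for distributed linear quantile regression, which builds on \citet{shamir} and \citet{jordan}. Our undamped objective is theirs with a single machine and with the global bandwidth set to zero, so the idea of the shift is not new. Their analysis concerns linear predictors and a good initial value. Its contraction factor is at least linear in the local bandwidth and diverges as the global bandwidth tends to zero. We obtain a factor of order $h^2$ over nonconvex function classes, and we show that this order is sharp. Our damped version borrows the stagewise updates of gradient boosting \citep{friedman,zhang} and the relative accuracy condition of weak greedy algorithms \citep{temlyakov}.

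For the unsmoothed loss, \citet{padilla} proved Besov rates up to logarithmic factors, using the approximation theory of \citet{suzuki}. More recent bounds for that loss are given by \citet{ding} and \citet{yu}. In least squares regression with ReLU networks, logarithmic factors were removed by \citet{liu} for a spline-based construction, by \citet{ou} for univariate Lipschitz functions, and by \citet{nagler} for all H\"older balls. For Besov balls with $p\ge1$, \citet{siegel} and \citet{yang} obtained optimal approximation rates at fixed width. The regression bound that \citet{yang} derives from them carries a factor $\log^4n$. We use their encoding of sparse vectors together with the counting method of \citet{goldberg}.

\subsection{Contributions}

Write $r_n=n^{-2s/(2s+d)}$.
\begin{itemize}
\item[(i)] After $T$ fits, the squared error is at most $C\{r_n+(h/h_0)^{4T}+\delta/n\}$ with probability $1-e^{-\delta}$, for an explicit constant $h_0$ (Theorem~\ref{thm:main}). This holds for all $s>d(1/p-1/2)_+$. For $T=1$ it improves \eqref{eq:old} for the original loss. For $T\asymp\log n$ it allows a constant bandwidth.
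\item[(ii)] The bound is sharp in $n$ and $h$ for every $T$. A single fit with a loss of curvature at most $1/h$, convex or not, has worst-case risk at least $c(r_n+h^6)$ (Theorem~\ref{thm:lower}). Two convex fits already give $r_n+h^8$.
\item[(iii)] With damping, the rate $r_n$ is attained at every fixed bandwidth, under a merely bounded conditional density and with inexact optimization (Theorem~\ref{thm:damped}).
\item[(iv)] The bias reduction holds for general function classes, with an oracle inequality (Theorem~\ref{thm:general}).
\end{itemize}

Section~\ref{sec:prelim} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Fix $F>0$. Let $\cF(W,L)$ be the set of functions $f:[0,1]^d\to[-F,F]$ computed by a fully connected ReLU network with $L$ hidden layers of width $W$. No sparsity or weight constraint is imposed. These classes increase with $W$ and $L$ and contain the constants in $[-F,F]$.

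The kernel $K$ is a bounded probability density with mean zero and finite variance $\sigma_K^2$. Let $U$ have density $K$ and be independent of the data. For any real level $a$, put
\[
\ell_{h,a}(u)=au+\E_U(-u-hU)_+ .
\]
Then $\ell_{h,\tau}(u)=\E_U\rho_\tau(u+hU)$ is the ConquerNet loss. Changing $a$ adds only a linear term. Hence every $\ell_{h,a}$ is convex, and its derivative is Lipschitz with constant $\|K\|_\infty/h$.

Given a current fit $g$ and $\lambda\in(0,1]$, define the corrected level
\begin{equation}\label{eq:level}
\tau_g^\lambda(x,y)=\Prob_U\{y+hU\le g(x)\}+\lambda\big(\tau-\one\{y\le g(x)\}\big).
\end{equation}
It need not lie in $[0,1]$. With $\tau_i=\tau_g^\lambda(x_i,y_i)$, set
\[
Q_n^\lambda(f;g)=\frac1n\sum_{i=1}^n\Big\{\ell_{h,\tau_i}\big(y_i-f(x_i)\big)-\ell_{h,\tau_i}\big(y_i-g(x_i)\big)\Big\}.
\]
As a function of the fitted values, this objective has the curvature of the smoothed loss. Its gradient at $f=g$ is $\lambda$ times a subgradient of the unsmoothed objective.

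\begin{definition}[Iterated ConquerNet]\label{def:iter}
Fix a class $\cF$, a bandwidth $h>0$ and a tolerance $\zeta\ge0$. Let $\hat f_1$ minimize $n^{-1}\sum_i\ell_{h,\tau}(y_i-f(x_i))$ over $\cF$. For $t\ge2$, let $\hat f_t$ minimize $Q_n^1(f;\hat f_{t-1})$ over $\cF$. Each minimization may have additive error $\zeta$.
\end{definition}

All rounds use the whole sample, and each iterate is a single member of $\cF$.

\begin{definition}[Besov space]
Let $s>0$, $0<p,q\le\infty$ and $r=\lfloor s\rfloor+1$. Write $w_{r,p}(f,t)$ for the $r$-th modulus of smoothness of $f$ in $L^p([0,1]^d)$. The space $B^s_{p,q}$ consists of the $f$ for which
\[
\|f\|_{B^s_{p,q}}=\|f\|_{L^p}+\big\|t^{-s}w_{r,p}(f,t)\big\|_{L^q((0,\infty),\,dt/t)}<\infty .
\]
\end{definition}

Errors are measured by $\|f\|^2=\E f(X)^2$ and $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. We abbreviate
\[
\mathrm{Err}(f)=\max\big\{\|f-f^*\|^2,\ \|f-f^*\|_n^2\big\}.
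\]
Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $d$, $\tau$, $K$ and the constants in the assumptions. Estimators and suprema are taken to be measurable.

\section{Theory}\label{sec:theory}

We first give the rate over Besov balls and the matching lower bounds. We then treat arbitrary fixed bandwidths, and end with a bound for general classes.

\subsection{Minimax rate}

Put $\varepsilon=Y-f^*(X)$ and $G_x(t)=\Prob(\varepsilon\le t\mid X=x)-\tau$. Conditions involving $x$ are meant to hold almost surely under the law of $X$.

\paragraph{Assumption 1.} The observations are i.i.d., and $\|f^*\|_\infty\le F$.

\paragraph{Assumption 2.} (a) $|G_x(t)|\ge\underline p|t|$ for $|t|\le\kappa$, where $\underline p,\kappa>0$. (b) Given $X=x$, the error $\varepsilon$ has a continuously differentiable density $\pi_x$, and $|\pi_x'(t)-\pi_x'(0)|\le l_0|t|$ for all $t\in\R$.

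\paragraph{Assumption 3.} $X$ has a density bounded above by $c_2$.

\paragraph{Assumption 4.} $\|f^*\|_{B^s_{p,q}}\le B$, where $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$.

\medskip
These are the assumptions of \citet{luo}, rescaled to the unit cube, with their requirement $s\ge d/p$ relaxed. We state 2(b) for all real $t$. Their proofs also use it in this way, since they expand the conditional distribution function at points that need not be near the quantile. Define
\[
m=\underline p\min\Big\{1,\frac{\kappa}{2F}\Big\},\qquad h_0=\Big(\frac{m}{54\,l_0\sigma_K^2}\Big)^{1/2},\qquad L_n=\big\lceil n^{d/(4s+2d)}\big\rceil .
\]
Let $W_0$ be the width from Lemma~\ref{lem:approx}. It depends only on $d$.

\begin{theorem}\label{thm:main}
Let Assumptions 1--4 hold, and take $\cF=\cF(W_0,L_n)$ and $\zeta\le r_n$ in Definition~\ref{def:iter}. There is a constant $C$ such that for all $n\ge2$ and $\delta>0$, with probability at least $1-e^{-\delta}$,
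\begin{equation}\label{eq:main}
\mathrm{Err}(\hat f_T)\le C\Big\{n^{-\frac{2s}{2s+d}}+\Big(\frac h{h_0}\Big)^{4T}+\frac\delta n\Big\}\qquad\text{for all } h>0\text{ and }T\ge1 .
\end{equation}
In particular, $\E\,\mathrm{Err}(\hat f_T)\le Cn^{-2s/(2s+d)}$ whenever $h\le h_0/2$ and $T\ge\frac14\log_2n$.
\end{theorem}

\begin{remark}
For $T=1$ and $h^2\lesssim n^{-s/(2s+d)}$, this is \eqref{eq:old} with every logarithm removed, for a fully connected network in place of a sparse one. For fixed $T$, the bandwidth condition becomes $h^{2T}\lesssim n^{-s/(2s+d)}$.
\end{remark}

\begin{remark}
One event serves all $h$ and $T$. Both may therefore be chosen from the data, for example by cross-validation, and \eqref{eq:main} then holds at the selected values.
\end{remark}

\subsection{Lower bounds}

Let $\mathcal P$ be the set of laws satisfying Assumptions 1--4 with given constants. To exclude degenerate models, suppose that $c_2\ge1$ and that some Gaussian density $\pi_0$ with $\tau$-quantile zero satisfies Assumption~2 with constants $(2\underline p,\kappa,l_0/2)$.

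\begin{theorem}\label{thm:lower}
Take $\cF$ and $\zeta$ as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] There are $c,h_1>0$ such that for all $n\ge2$, $T\ge1$ and $0<h\le h_1$,
\[
\sup_{\mathcal P}\E\|\hat f_T-f^*\|^2\ge c\big\{r_n+(ch)^{4T}\big\}.
\]
\item[(b)] Fix $c_*>0$, and let $0<h\le1$. Let $\ell$ be a loss, not necessarily convex, whose derivative $\psi$ satisfies
\[
|\psi|\le1,\qquad \psi(1)-\psi(-1)\ge c_*,\qquad |\psi(u)-\psi(v)|\le|u-v|/h .
\]
If $\hat f$ minimizes $n^{-1}\sum_i\ell(y_i-f(x_i))$ over $\cF$ to within $\zeta$, then
\[
\sup_{\mathcal P}\E\|\hat f-f^*\|^2\ge c\,(r_n+h^6).
\]
Here $c$ may depend on $c_*$, but not on $\ell$, $h$ or $n$.
\end{itemize}
\end{theorem}

Part (a) shows that, among small bandwidths, $h^{2T}\lesssim n^{-s/(2s+d)}$ is necessary for a fixed number $T$ of fits to reach the minimax rate. It also shows that a small constant bandwidth requires order $\log n$ rounds of this iteration. In part (b), the first two conditions on $\psi$ fix the scale of the loss. After rescaling, they cover the loss of \citet{horowitz} and convolution with higher-order kernels at small bandwidths. No such loss reaches the minimax rate in one fit unless its curvature is at least of order $n^{s/(6s+3d)}$.

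\subsection{Arbitrary bandwidths and inexact fits}

Damping removes the restriction $h\le h_0/2$. It also allows us to replace Assumption~2 by the following weaker condition (see Lemma~\ref{lem:bias}).

\paragraph{Assumption 2$'$.} Assumption 2(a) holds, and $G_x$ is $\bar p$-Lipschitz on $[-2F,2F]$.

\medskip
Fix $\lambda,\eta,\gamma\in(0,1]$. Put $T=\lceil2\log n/(\gamma\eta)\rceil$ and $\hat g_0=0$. In round $t=1,\dots,T$, the candidates are
\[
\mathcal C_t=\{\hat g_{t-1}\}\cup\Big\{(1-\eta)\hat g_{t-1}+\eta u:\ u\in\cF\big(W_0,\lceil L_n/(T-t+1)^2\rceil\big)\Big\}.
\]
Let $\hat g_t$ be any member of $\mathcal C_t$ with
\begin{equation}\label{eq:weak}
Q_n^\lambda(\hat g_t;\hat g_{t-1})\le\gamma\inf_{f\in\mathcal C_t}Q_n^\lambda(f;\hat g_{t-1}).
\end{equation}
The objective vanishes at $\hat g_{t-1}$. Thus \eqref{eq:weak} asks only for a fraction $\gamma$ of the largest available decrease.

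\begin{theorem}\label{thm:damped}
Let Assumptions 1, 2$'$, 3 and 4 hold, and let $K$ be bounded away from zero near the origin. For every fixed $h>0$ there are $\lambda_0,\eta_0\in(0,1]$, independent of $n$, with the following property. If $\lambda\le\lambda_0$ and $\eta\le\eta_0\gamma\lambda$, then $\hat g_T\in\cF(W_0+d+2,\,2L_n+T)$, and for all $n\ge2$ and $\delta>0$,
\[
\Prob\Big\{\mathrm{Err}(\hat g_T)\le C\Big(n^{-\frac{2s}{2s+d}}+\frac\delta n\Big)\Big\}\ge1-e^{-\delta}.
\]
Here $C$ may also depend on $h,\lambda,\eta$ and $\gamma$.
\end{theorem}

The Gaussian, uniform and Epanechnikov kernels all qualify. The conditional density may be discontinuous, even at the quantile.

\subsection{General upper bound}

Let $\cF$ be any nonempty class of functions with values in $[-F,F]$. Let $\Pi_\cF(N)$ be the maximum, over $(x_j,t_j)_{j\le N}$, of the number of vectors
\[
\big(\one\{f(x_j)+z\ge t_j\}\big)_{j\le N},\qquad f\in\cF,\ z\in\R .
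\]
Put $V_n(\cF)=\log\Pi_\cF(2n^2)$. Smoothing enters through
\[
G_{h,x}(t)=\E_UG_x(t-hU),\qquad b_x=G_{h,x}-G_x,
\]
and the two numbers
\[
\beta_h=\{\E\, b_X(0)^2\}^{1/2},\qquad
\omega_h=\operatorname*{ess\,sup}_x\sup_{0<|t|\le2F}\frac{|b_x(t)-b_x(0)|}{|t|}.
\]

\begin{theorem}\label{thm:general}
Let Assumptions 1 and 2$'$ hold. With probability at least $1-e^{-\delta}$, for all $T\ge1$ and all $h$ with $\omega_h\le m/18$, the estimator of Definition~\ref{def:iter} satisfies
\[
\mathrm{Err}(\hat f_T)\le C\Big\{\inf_{f\in\cF}\|f-f^*\|^2+\frac{V_n(\cF)+\delta}{n}+\zeta+\beta_h^2\Big(\frac{9\omega_h}{m}\Big)^{2(T-1)}\Big\}.
\]
The constant $C$ depends only on $m$, $\bar p$ and $F$.
\end{theorem}

\begin{remark}
For ReLU networks with $D$ parameters and $L$ layers, Sauer's lemma and the pseudodimension bound $O(DL\log D)$ of \citet{bartlett} give $V_n\lesssim DL\log D\log n$. The stochastic term above is linear in $V_n/n$, while Theorem~3.2 of \citet{luo} has a square root. For networks of width $W$ with $S$ nonzero weights, one takes $D=S+1$ and adds $O(S\log(LW))$ for the choice of support. So the bias reduction also applies to their sparse architecture.
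\end{remark}

\section{Discussion}\label{sec:disc}

A fixed amount of smoothing is compatible with the exact minimax rate, at the price of $O(\log n)$ smooth fits. The reason is a cancellation. The bias of the first fit is driven by $b_x(0)$. The bias of a later fit is driven by $b_x(0)-b_x(e)$, where $e$ is the previous error, and this difference is $O(h^2|e|)$.

Several questions remain. As in \citet{luo}, the architecture is tuned to $s$, and the admissible tuning constants depend on the error distribution. Our logarithm-free rate uses deep narrow networks with unrestricted weights. The objectives are convex in the fitted values but not in the weights, and we do not prove that gradient descent achieves \eqref{eq:weak}. We report no experiments, so the practical benefit of refitting remains to be assessed.

\begin{thebibliography}{99}
\bibitem[Bartlett et al.(2019)]{bartlett} P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.
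\bibitem[DeVore and Popov(1988)]{devore} R.~DeVore and V.~Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.}, 305, 1988.
\bibitem[Ding et al.(2025)]{ding} Y.~Ding, R.~Li and L.~Xue. New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841, 2025.
\bibitem[Fernandes et al.(2021)]{fernandes} M.~Fernandes, E.~Guerre and E.~Horta. Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.}, 39, 2021.
\bibitem[Friedman(2001)]{friedman} J.~Friedman. Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.}, 29, 2001.
\bibitem[Goldberg and Jerrum(1995)]{goldberg} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[He et al.(2023)]{he} X.~He, X.~Pan, K.~M. Tan and W.-X. Zhou. Smoothed quantile regression with large-scale inference. \emph{J. Econometrics}, 232, 2023.
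\bibitem[Horowitz(1998)]{horowitz} J.~Horowitz. Bootstrap methods for median regression models. \emph{Econometrica}, 66, 1998.
\bibitem[Jordan et al.(2019)]{jordan} M.~Jordan, J.~Lee and Y.~Yang. Communication-efficient distributed statistical inference. \emph{JASA}, 114, 2019.
\bibitem[Liang et al.(2015)]{liang} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Liu et al.(2022)]{liu} R.~Liu, B.~Boukai and Z.~Shang. Optimal nonparametric inference via deep neural network. \emph{J. Math. Anal. Appl.}, 505, 2022.
\bibitem[Luo et al.(2026)]{luo} T.~Luo, F.~Wu and W.~Wu. ConquerNet: convolution-smoothed quantile ReLU neural networks with minimax guarantees. arXiv:2605.06265, 2026.
\bibitem[Nagler(2026)]{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
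\bibitem[Ou and B\"olcskei(2024)]{ou} W.~Ou and H.~B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.
\bibitem[Padilla et al.(2022)]{padilla} O.~H. Madrid Padilla, W.~Tansey and Y.~Chen. Quantile regression with ReLU networks: estimators and minimax rates. \emph{JMLR}, 23, 2022.
\bibitem[Shamir et al.(2014)]{shamir} O.~Shamir, N.~Srebro and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[Siegel(2023)]{siegel} J.~Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{JMLR}, 24, 2023.
\bibitem[Suzuki(2019)]{suzuki} T.~Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. \emph{ICLR}, 2019.
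\bibitem[Tan et al.(2022)]{tan} K.~M. Tan, H.~Battey and W.-X. Zhou. Communication-constrained distributed quantile regression with optimal statistical guarantees. \emph{JMLR}, 23, 2022.
\bibitem[Temlyakov(2000)]{temlyakov} V.~Temlyakov. Weak greedy algorithms. \emph{Adv. Comput. Math.}, 12, 2000.
\bibitem[Tsybakov(2009)]{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Yang(2025)]{yang} Y.~Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. \emph{Appl. Comput. Harmon. Anal.}, 2025. arXiv:2409.00901.
\bibitem[Yarotsky(2017)]{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem[Yu et al.(2025)]{yu} M.~Yu, K.~M. Tan, H.~J. Wang and W.-X. Zhou. Deep neural expected shortfall regression with tail-robustness. arXiv:2511.08772, 2025.
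\bibitem[Zhang(2003)]{zhang} T.~Zhang. Sequential greedy approximation for certain convex optimization problems. \emph{IEEE Trans. Inform. Theory}, 49, 2003.
\end{thebibliography}

\appendix
\section{Proofs}

Write $P$ and $P_n$ for the population and empirical means. In $P$ and $\|\cdot\|$, data-dependent functions are held fixed. Only differences of losses are integrated. These are bounded, so no moment of $Y$ is needed.

Under Assumption 2$'$, $G_x$ is continuous at zero, so $G_x(0)=0$. Monotonicity then gives
\begin{equation}\label{eq:G}
mt^2\le tG_x(t)\le\bar pt^2\qquad(|t|\le2F).
\end{equation}
Note that $G_{h,x}(t)=\Prob(\varepsilon+hU\le t\mid X=x)-\tau$ and $\ell_{h,a}'(u)=a-\Prob_U(u+hU\le0)$. With $e=g(x)-f^*(x)$, definition \eqref{eq:level} gives $\E[\tau_g^\lambda\mid X=x]=\tau+G_{h,x}(e)-\lambda G_x(e)$. Hence the derivative in $t$ of the conditional risk at the fitted value $f^*(x)+t$ is
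\begin{equation}\label{eq:score}
G_{h,x}(t)\ \text{ for the level }\tau,\qquad
G_{h,x}(t)-G_{h,x}(e)+\lambda G_x(e)\ \text{ for the level }\tau_g^\lambda .
\end{equation}
For $\lambda=1$ the second expression is $G_{h,x}(t)-b_x(e)$.

\subsection{Auxiliary Lemmas}

The first lemma is uniform in the previous fit $g$, which is why the data can be reused. Its proof uses symmetrization with a negative quadratic term, as in \citet{liang}.

\begin{lemma}\label{lem:conc}
Let Assumption 1 hold. Fix a class $\cF$ bounded by $F$, a $1$-Lipschitz function $\ell$, and $\epsilon,\delta>0$. There is $C=C(\epsilon,F)$ such that, with $\nu=C\{V_n(\cF)+\delta\}/n$, the following holds with probability at least $1-e^{-\delta}$. For all $f,\bar f\in\cF\cup\{f^*\}$,
\[
\|f-\bar f\|_n^2\le2\|f-\bar f\|^2+\nu,\qquad
|(P_n-P)(\cL_f-\cL_{\bar f})|\le\epsilon\|f-\bar f\|^2+\nu .
\]
Here $\cL_f(x,y)$ is any of $\ell(y-f(x))$, $\ell_{h,\tau}(y-f(x))$ and $\ell_{h,\tau_g^\lambda(x,y)}(y-f(x))$, simultaneously for all $h>0$, $\lambda\in(0,1]$ and $g\in\cF$.
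\end{lemma}

\begin{proof}
Put $V=V_n(\cF)$. Varying the shift in the definition of $\Pi_\cF$ shows that $e^V\ge2n^2+1$. Let $\Phi$ consist of the following functions and their negatives, for $f,\bar f\in\cF\cup\{f^*\}$, $g\in\cF$ and $z\in\R$:
\begin{gather*}
f-\bar f,\qquad (f-\bar f)^2/(2F),\qquad (f-\bar f)\one\{y+z\le g\},\\
(f-y-z)_+-(\bar f-y-z)_+,\qquad \ell(y-f)-\ell(y-\bar f).
\end{gather*}
Each satisfies $|\phi|\le|f-\bar f|\le2F$. The fourth equals $\max\{f,v\}-\max\{\bar f,v\}$, where $v$ is $y+z$ clipped to $[-F,F]$.

Fix $2n$ points $(x_j,y_j)$ and the thresholds $-F+2Fk/n$, $k=1,\dots,n$. Comparing with these thresholds splits $\cF\cup\{f^*\}$ into at most $2e^V$ groups. Within a group, values at each $x_j$ differ by at most $2F/n$. In the same way, the clipped vectors $(y_j+z)_j$ fall into at most $2n^2+1\le e^V$ groups. The vector $(\one\{y_j+z\le g(x_j)\})_j$ takes at most $e^V$ values. Thus, on these points, $\Phi$ has a subset of size at most $80e^{3V}$ that approximates every member uniformly to within $8F/n$.

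Let $\epsilon_0=\min\{\epsilon/12,1/(6F)\}$ and
\[
Z=\sup_{\phi\in\Phi}\big\{(P-P_n)\phi-\epsilon_0(P+P_n)\phi^2\big\}.
\]
Let $\phi_i$ and $\tilde\phi_i$ be the values of $\phi$ on the sample and on an independent copy. Let $\xi_i$ be independent random signs. By Jensen's inequality and exchangeability,
\[
\E e^{n\epsilon_0Z}\le\E\exp\sup_{\phi\in\Phi}\sum_{i=1}^n\big\{\epsilon_0\xi_i(\tilde\phi_i-\phi_i)-\epsilon_0^2(\tilde\phi_i^2+\phi_i^2)\big\}.
\]
Condition on both samples. Passing to the finite subset changes the supremum by at most $16\epsilon_0F+64\epsilon_0^2F^2<5$. For a single $\phi$, the exponential has mean at most one over the signs, since $\cosh u\le e^{u^2/2}$. Hence $\E e^{n\epsilon_0Z}\le80e^{3V+5}$. By Markov's inequality, with probability at least $1-e^{-\delta}$, all $\phi\in\Phi$ satisfy
\[
|(P-P_n)\phi|\le\epsilon_0\big(\|f-\bar f\|^2+\|f-\bar f\|_n^2\big)+\nu_0,\qquad \nu_0=\frac{3V+10+\delta}{n\epsilon_0}.
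\]
Taking $\phi=(f-\bar f)^2/(2F)$ gives $\|f-\bar f\|_n^2\le2\|f-\bar f\|^2+3F\nu_0$. Consequently $|(P-P_n)\phi|\le3\epsilon_0\|f-\bar f\|^2+2\nu_0$ for all $\phi\in\Phi$.

For the level $\tau_g^\lambda$,
\begin{align*}
\cL_f-\cL_{\bar f}={}&\E_U\big[(f-y-hU)_+-(\bar f-y-hU)_+\big]-\E_U\big[(f-\bar f)\one\{y+hU\le g\}\big]\\
&-\lambda\tau(f-\bar f)+\lambda(f-\bar f)\one\{y\le g\}.
\end{align*}
This is a mixture of members of $\Phi$ with the same pair $(f,\bar f)$ and total mass at most $4$. The same is true of the other two losses. Integrating the last bound over the mixture finishes the proof.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\cL$ be the smoothed loss with level $\tau$ or $\tau_g^1$, where $g\in\cF$. Let $f^\circ\in\cF\cup\{f^*\}$, and let $S_x(t)$ be the derivative of the conditional risk at the fitted value $f^\circ(x)+t$. Suppose that $0<m_1\le m_2$ and
\[
\tfrac12m_1t^2\le t\{S_x(t)-S_x(0)\}\le2m_2t^2\qquad\text{whenever }|f^\circ(x)+t|\le F .
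\]
Put $\beta^2=\E S_X(0)^2$. On the event of Lemma~\ref{lem:conc} with $\epsilon=m_1/16$, every $\zeta$-minimizer $\hat f$ of $P_n\cL_f$ over $\cF$ satisfies
\[
\|\hat f-f^\circ\|^2\le\Big(\frac{9\beta}{m_1}\Big)^2+\frac{16}{m_1}\Big(2m_2\inf_{f\in\cF}\|f-f^\circ\|^2+\zeta+\nu\Big).
\]
\end{lemma}

\begin{proof}
Integrating $S_x$ and using the Cauchy--Schwarz inequality, we get for every $f\in\cF$
\[
\tfrac14m_1\|f-f^\circ\|^2-\beta\|f-f^\circ\|\le P(\cL_f-\cL_{f^\circ})\le m_2\|f-f^\circ\|^2+\beta\|f-f^\circ\| .
\]
Fix $f\in\cF$, and write $u=\|\hat f-f^\circ\|$ and $\Delta=\|f-f^\circ\|$. Lemma~\ref{lem:conc} gives $P(\cL_{\hat f}-\cL_f)\le\zeta+\frac18m_1(u^2+\Delta^2)+\nu$. Hence
\[
\tfrac18m_1u^2\le\beta u+\beta\Delta+(m_2+\tfrac18m_1)\Delta^2+\zeta+\nu .
\]
Now use $\beta u\le m_1u^2/16+4\beta^2/m_1$ and $\beta\Delta\le m_1\Delta^2/4+\beta^2/m_1$, and take the infimum over $f$.
\end{proof}

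\begin{lemma}\label{lem:bias}
Assumption 2 implies Assumption 2$'$ with $\bar p=\bar p(l_0,F)$. It also implies $\beta_h\le Ch^2$ and $\omega_h\le3l_0\sigma_K^2h^2$ for all $h>0$.
\end{lemma}

\begin{proof}
We drop the subscript $x$. Assumption 2(b) gives $|\pi(t)-\pi(0)-\pi'(0)t|\le l_0t^2/2$. Integrating over $[-1,1]$ yields $\pi(0)\le1/2+l_0/6$. Since $\pi(\pm1)\ge0$, we also get $|\pi'(0)|\le\pi(0)+l_0/2$. So $\pi$ is bounded on $[-2F,2F]$ in terms of $l_0$ and $F$.

Write $G(t)=\pi(0)t+\pi'(0)t^2/2+R(t)$. Then
\[
|R''(t)|\le l_0|t|,\qquad|R'(t)|\le l_0t^2/2,\qquad|R(t)|\le l_0|t|^3/6 .
\]
We have $|G(t)-\pi(0)t|\le Ct^2$ for all $t$: use the expansion for $|t|\le1$, and $|G|\le1$ otherwise. In particular $|R(t)|\le Ct^2$, so the expectations below exist. Since $\E U=0$, it follows that $|b(0)|=|\E G(-hU)|\le C\sigma_K^2h^2$.

The quadratic part of $G$ contributes a constant to $b$. Therefore
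\[
b(t)-b(0)=\E\Lambda(t,-hU),\qquad\Lambda(t,w)=R(t+w)-R(t)-wR'(t)-R(w).
\]
If $|w|\le|t|$, Taylor's formula at $t$ gives $|\Lambda|\le l_0|t|w^2+l_0|w|^3/6$. If $|w|>|t|$, then
\[
|\Lambda|\le|R(t+w)-R(w)|+|R(t)|+|wR'(t)|\le\big(2+\tfrac16+\tfrac12\big)l_0|t|w^2 .
\]
In both cases $|\Lambda|\le3l_0|t|w^2$. Taking expectations gives the bound on $\omega_h$.
\end{proof}

\begin{lemma}\label{lem:count}
For $n\ge2$, $V_n(\cF(W,L))\le C(d,W)\,(L^2+L\log n)$.
\end{lemma}

\begin{proof}
We use Warren's bound in the form given by \citet[Corollary~2.1]{goldberg}: $M\ge D$ polynomials of degree at most $k$ in $D$ real variables take at most $(8ekM/D)^D$ sign vectors in $\{-,0,+\}^M$. In particular, the number is at most $(8ekM)^D$ for every $M\ge1$.

The network has $H=WL$ hidden units and $D\le C(d,W)L$ parameters. The shift $z$ is absorbed in the output bias. Fix $(x_j,t_j)_{j\le N}$. For each $j$ and each of the $2^H$ assignments of active units, replace every ReLU by the identity or by zero accordingly. The $H$ pre-activations, and the output minus $t_j$, then become polynomials of degree at most $L+1$ in the parameters. The signs of all these polynomials determine the true active units, layer by layer, and hence each $\one\{f(x_j)\ge t_j\}$. So
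\[
\log\Pi_\cF(N)\le D\log\big\{8e(L+1)N(H+1)2^H\big\}.
\]
Take $N=2n^2$.
\end{proof}

For $p,q\ge1$, the next lemma follows from \citet{siegel} by clipping. We follow his multiscale construction and add a binary expansion of the coefficients to cover $p<1$.

\begin{lemma}\label{lem:approx}
There is $W_0=W_0(d)$ with the following property. If $\|f^*\|_\infty\le F$ and Assumption~4 holds, then for every $L\ge1$ some $f\in\cF(W_0,L)$ satisfies $\|f-f^*\|_{L^2([0,1]^d)}\le CL^{-2s/d}$.
\end{lemma}

\begin{proof}
We use four known facts.
\begin{itemize}
\item[(F1)] For $0<p\le\infty$ and $j\ge0$ there is a function $S_j$, polynomial of coordinate degree less than $r$ on each dyadic cube of side $2^{-j}$, with $\|f^*-S_j\|_{L^p}\le Cw_{r,p}(f^*,2^{-j})$ \citep[Section~4]{devore}.
\item[(F2)] If $z\in\mathbb Z^N$ and $\|z\|_1\le M\le N$ for a positive integer $M$, then a network of width $54$ and depth at most $C\sqrt{M\log(2N/M)}+C\log(2N)$ maps $k$ to $z_k$ for $k=1,\dots,N$. This is \citet[Theorem~4.6(1)]{yang}, with his parameters $T=\lceil\log_2(2N/M)\rceil$ and $S=\lceil\sqrt{M/(T+2)}\rceil$. It extends \citet[Theorem~14]{siegel}.
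\item[(F3)] A network of width $4$ and depth $j+1$ computes $\lfloor2^ju\rfloor$ on $[0,1]$ outside a set of arbitrarily small measure \citep[Lemma~4.4]{yang}.
\item[(F4)] A network of constant width and depth $O(k)$ multiplies two numbers in $[-2,2]$ with error at most $2^{-k}$ \citep[construction in Proposition~3]{yarotsky}.
\end{itemize}

Assumption 4 gives $w_{r,p}(f^*,t)\le Ct^s$, and this remains true if $p$ is decreased. We may therefore assume that $p<2$ and $s>d(1/p-1/2)$. Then we can choose $\theta$ with
\[
\max\{s,d/p\}<\theta<\frac{s}{1-p/2}.
\]
Put $S_{-1}=0$, and let $k_j(x)=\lfloor2^jx\rfloor$ coordinatewise. By (F1) and the equivalence of quasi-norms on a finite-dimensional space, almost everywhere
\[
(S_j-S_{j-1})(x)=C_02^{-js}\sum_{\alpha\in\{0,\dots,r-1\}^d}c_{j,\alpha,k_j(x)}\big(2^jx-k_j(x)\big)^\alpha,\qquad\sum_k|c_{j,\alpha,k}|^p\le2^{jd},
\]
for a suitable constant $C_0$. The sum over $j$ converges to $f^*$ in $L^p$.

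Fix $J\ge1$. Expand each coefficient in binary as $c=\sum_{i\in\mathbb Z}2^iz^{(i)}$ with $z^{(i)}\in\{0,\operatorname{sign}c\}$. At level $j$, keep only the digits with $i\ge\theta(j-J)$, and call the resulting function $\tilde f$. Each coefficient changes by at most $\min\{|c|,2\cdot2^{\theta(j-J)}\}$. So the $L^2$ error at level $j$ is at most
\[
C2^{-js}2^{\theta(j-J)}\quad(j\le J),\qquad C2^{-js}2^{(1-p/2)\theta(j-J)}\quad(j>J).
\]
The second bound uses $\min\{|c|,v\}^2\le|c|^pv^{2-p}$. Summing the two geometric series gives $\|f^*-\tilde f\|_{L^2}\le C2^{-Js}$.

A nonzero digit $z^{(i)}$ forces $|c|\ge2^i$. For given $(j,\alpha,i)$, the digit vector indexed by $k$ thus has at most $2^{jd-pi_+}$ nonzero entries, and none if $i>jd/p$. Since $\theta>d/p$, only $O(J^2)$ triples remain, all with $j,|i|\le CJ$.

For each such triple, compute $k_j(x)$ by (F3) and read the digit by (F2). Then multiply the digit by the monomial, using (F4) at most $dr$ times with accuracy $2^{-C'J}$. For large enough $C'$, the total multiplication error is at most $2^{-Js}$. Place these subnetworks one after another, with $d+2$ further units carrying $x$ and the running sum. The width depends only on $d$. The depth is at most
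\begin{align*}
&CJ^3+C\sum_{j\ge0}\ \sum_{i\ge\theta(j-J)}2^{(jd-pi_+)/2}\sqrt{1+i_+}\\
&\quad\le CJ^3+C\sum_{j\le J}2^{jd/2}(1+J-j)+C2^{Jd/2}\sum_{l\ge1}2^{-(p\theta-d)l/2}\sqrt l\ \le\ C2^{Jd/2}.
\end{align*}
One more layer clips the output to $[-F,F]$, which does not increase the error. After clipping, the exceptional sets in (F3) contribute as little as we wish. Take the largest $J$ for which the depth bound is at most $L$. If there is no such $J$, then $L$ is bounded and $f=0$ suffices.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Work on the event of Lemma~\ref{lem:conc} with $\epsilon=m/16$. We apply Lemma~\ref{lem:step} with $f^\circ=f^*$. By \eqref{eq:score}, in every round
\[
S_x(z)-S_x(0)=G_x(z)+b_x(z)-b_x(0).
\]
Since $\omega_h\le m/18$, \eqref{eq:G} shows that the hypothesis of that lemma holds with $m_1=m$ and $m_2=\bar p$.

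In the first round $S_x(0)=b_x(0)$, so $\beta=\beta_h$. In round $t\ge2$,
\[
S_x(0)=b_x(0)-b_x\big(\hat f_{t-1}(x)-f^*(x)\big),
\]
so $\beta\le\omega_h\|\hat f_{t-1}-f^*\|$. Let $\Gamma=16m^{-1}(2\bar p\inf_\cF\|f-f^*\|^2+\zeta+\nu)$. Then
\[
\|\hat f_1-f^*\|^2\le\Big(\frac{9\beta_h}m\Big)^2+\Gamma,\qquad
\|\hat f_t-f^*\|^2\le\Big(\frac{9\omega_h}m\Big)^2\|\hat f_{t-1}-f^*\|^2+\Gamma .
\]
The factor in the recursion is at most $1/4$. Hence
\[
\|\hat f_T-f^*\|^2\le(9\beta_h/m)^2(9\omega_h/m)^{2(T-1)}+2\Gamma .
\]
The first inequality of Lemma~\ref{lem:conc} transfers this bound to $\|\cdot\|_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $h\ge h_0$ the bound is immediate, because $\mathrm{Err}(\hat f_T)\le4F^2$. For $h<h_0$, Lemma~\ref{lem:bias} gives $\omega_h\le(m/18)(h/h_0)^2$ and $\beta_h\le C(h/h_0)^2$. Lemma~\ref{lem:count} gives $V_n(\cF)/n\le CL_n^2/n\le Cr_n$. Lemma~\ref{lem:approx} and Assumption~3 give $\inf_\cF\|f-f^*\|^2\le CL_n^{-4s/d}\le Cr_n$. Substituting these bounds into Theorem~\ref{thm:general} proves \eqref{eq:main}. For the last statement, note that $2^{-4T}\le1/n\le r_n$, and integrate the tail bound.
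\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Throughout, $X$ is uniform and $\varepsilon$ is independent of $X$.

We first recall the classical bound $\sup_{\mathcal P}\E\|\hat f-f^*\|^2\ge cr_n$, valid for every estimator. Let $\chi$ be a smooth nonzero function with compact support in $(0,1)^d$, and let $k=\lceil n^{1/(2s+d)}\rceil$. Consider the functions $c_0k^{-s}\sum_j\xi_j\chi(kx-j)$, with $j\in\{0,\dots,k-1\}^d$ and $\xi_j\in\{0,1\}$. Their moduli of smoothness are at most $Cc_0k^{-s}\min\{1,kt\}^r$, so they satisfy Assumptions 1 and 4 for small $c_0$. Changing one $\xi_j$ moves the function by a squared distance of order $c_0^2k^{-2s-d}$. Under the noise density $\pi_0$, the two sample laws then have Kullback--Leibler divergence at most $Cc_0^2$. Assouad's lemma \citep[Section~2.7.2]{tsybakov} gives risk at least $ck^{-2s}\ge cr_n$.

It now suffices to find laws in $\mathcal P$ with risk at least $c(ch)^{4T}-Cr_n$ in (a), and at least $ch^6-Cr_n$ in (b). A suitable convex combination with the bound $cr_n$ then proves the theorem.

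We take $f^*=0$ and a noise density $\pi=\pi_0+w'$. Here $w$ is smooth, supported in $[-2,2]$, and $w(0)=0$. If $\|w'\|_\infty$ and $\|w'''\|_\infty$ are below a small constant, then $\pi$ is a positive density with $\tau$-quantile zero that satisfies Assumption~2.

\begin{proof}[Proof of (a)]
Fix such a $w$ with $\pi'(0)\pi''(0)\ne0$. This is possible by adjusting $w''(0)$ and $w'''(0)$. The functions $G_h$ and $b$ do not depend on $x$, and Taylor's formula gives
\[
b(0)=h^2\,\E\Big[U^2\!\int_0^1(1-u)\pi'(-uhU)\,du\Big],\qquad
b'(z)=h^2\,\E\Big[U^2\!\int_0^1(1-u)\pi''(z-uhU)\,du\Big].
\]
Both $\pi'$ and $\pi''$ are bounded and continuous. Let $m_1$ and $m_2$ be the minimum and maximum of $\pi$ on $[-F,F]$. By dominated convergence, there are $c_1,h_1>0$ and $z_1\in(0,F]$ such that for $h\le h_1$,
\[
c_1h^2\le|b(0)|\le\frac{m_1z_1}2,\qquad\sup_{\R}|b'|\le\frac{m_1}{18},\qquad\inf_{|z|\le z_1}|b'(z)|\ge c_1h^2 .
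\]
In particular, $m_1/2\le G_h'\le2m_2$ on $[-F,F]$.

Define the population iterates by $G_h(\theta_1)=0$ and $G_h(\theta_t)=b(\theta_{t-1})$. Since $G_h(0)=b(0)$, these equations read
\[
G_h(\theta_1)-G_h(0)=-b(0),\qquad G_h(\theta_t)-G_h(0)=b(\theta_{t-1})-b(0).
\]
By induction they have solutions in $[-z_1,z_1]$. The mean value theorem gives $|\theta_T|\ge\{c_1h^2/(2m_2)\}^T$.

In round $t$, apply Lemma~\ref{lem:step} with the constant function $f^\circ=\theta_t\in\cF$. By \eqref{eq:score}, $S_x(0)=0$ in the first round, and $S_x(0)=b(\theta_{t-1})-b(\hat f_{t-1}(x))$ afterwards. So with probability at least $1-e^{-\delta}$, for all $t$,
\[
\|\hat f_t-\theta_t\|^2\le\tfrac14\|\hat f_{t-1}-\theta_{t-1}\|^2+C(r_n+\delta/n),
\]
where the first term on the right is absent for $t=1$. Iterating and integrating the tail gives $\E\|\hat f_T-\theta_T\|^2\le Cr_n$, uniformly in $T$ and $h\le h_1$. Therefore $\E\|\hat f_T\|^2\ge\theta_T^2/2-Cr_n$, as required.
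\end{proof}

\begin{proof}[Proof of (b)]
One of $\psi(1)-\psi(0)$ and $\psi(0)-\psi(-1)$ is at least $c_*/2$. We treat the first case; in the second, reflect the perturbation below about the origin. Let $a=c_*h/8$, so that $a\le1/4$. Let $\chi_1$ be a smooth probability density with compact support in $(0,1)$, and define $w$ by $w(0)=0$ and
\[
w'(u)=c_0a^2\Big\{\chi_1\Big(\frac{u-1}a\Big)-\chi_1\Big(\frac ua\Big)\Big\}.
\]
This $w$ is admissible for a small constant $c_0$ that does not depend on $h$. The values of $\psi$ on $[1,1+a]$ exceed those on $[0,a]$ by at least $c_*/2-2a/h=c_*/4$. Hence $\int\psi w'\ge c_0c_*a^3/4$. For one of the two densities $\pi\in\{\pi_0,\pi_0+w'\}$, we therefore have
\[
\beta:=|\E\psi(\varepsilon)|\ge ch^3 .
\]

Use this density, and let $\Psi(z)=\E\{\ell(\varepsilon-z)-\ell(\varepsilon)\}$. Then $\Psi'(z)=-\int\psi(u)\pi(u+z)\,du$. So $|\Psi'(0)|=\beta\le1$ and $|\Psi''|\le\int|\pi'|\le M$, for a constant $M\ge\max\{1,1/F\}$. The constant $\theta=-\Psi'(0)/(2M)$ belongs to $\cF$. Apply Lemma~\ref{lem:conc} with $\epsilon=1/2$, $\delta=1$ and $\bar f=0$. With probability at least $1/2$,
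\begin{align*}
P_n(\cL_\theta-\cL_0)&\le\Psi'(0)\theta+M\theta^2+\nu=-\beta^2/(4M)+\nu,\\
P_n(\cL_{\hat f}-\cL_0)&\ge-\beta\|\hat f\|-M\|\hat f\|^2-\nu\ge-\beta^2/(8M)-3M\|\hat f\|^2-\nu .
\end{align*}
Since $\hat f$ is a $\zeta$-minimizer, $3M\|\hat f\|^2\ge\beta^2/(8M)-2\nu-\zeta$ on this event. As $\nu+\zeta\le Cr_n$, we obtain $\E\|\hat f\|^2\ge ch^6-Cr_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:damped}}

\begin{proof}
Suppose that $K\ge k_0>0$ on $[-u_0,u_0]$. Put
\[
\varrho=\frac{u_0h}2,\qquad\mu=\frac{k_0\underline p\min\{\varrho,\kappa\}}h,\qquad M=\frac{\|K\|_\infty}h,\qquad A=\frac{8\mu F^2}{\varrho^2},
\]
and
\[
\lambda_0=\min\Big\{1,\frac\mu{2\bar p}\Big\},\qquad\eta_0=\min\Big\{1,\frac\varrho{4F},\frac m{4(A+2M)}\Big\}.
\]
The function $G_{h,x}$ is absolutely continuous with derivative $h^{-1}\E[K((z-\varepsilon)/h)\mid X=x]$. This derivative lies in $[0,M]$. It is at least $\mu$ for $|z|\le\varrho$, because $\Prob(|\varepsilon|\le\varrho\mid X=x)\ge\underline p\min\{\varrho,\kappa\}$.

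Every candidate in every round is bounded by $F$. It is a linear combination of networks of width $W_0$ whose depths sum to at most $\sum_{k\le T}\lceil L_n/k^2\rceil\le2L_n+T$. Placing these networks one after another shows that all candidates lie in the deterministic class $\cF(W_0+d+2,2L_n+T)$. Work on the event of Lemma~\ref{lem:conc} for this class, with $\epsilon=\mu/4$. Since $T=O(\log n)$, Lemma~\ref{lem:count} gives $\nu\le C(r_n+\delta/n)$.

We track the excess pinball risk
\[
\cR(f)=\E\int_0^{f(X)-f^*(X)}G_X(z)\,dz .
\]
It is convex in $f$. By \eqref{eq:G}, it lies between $\frac m2\|f-f^*\|^2$ and $\frac{\bar p}2\|f-f^*\|^2$.

Fix a round $t$, and write $g=\hat g_{t-1}$ and $e=g-f^*$. For $f\in\mathcal C_t$ let $v=f-g$, so that $|v|\le2F\eta\le\varrho/2$. By \eqref{eq:score}, the population version of $Q_n^\lambda(f;g)$ is $\lambda\E[G_X(e)v]+\E D_X$, where
\[
D_x=\int_{e(x)}^{e(x)+v(x)}\{G_{h,x}(z)-G_{h,x}(e(x))\}\,dz\ \in\ \big[0,\tfrac M2v(x)^2\big].
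\]
If $|e(x)|\le\varrho/2$, the range of integration lies in $[-\varrho,\varrho]$, so $D_x\ge\mu v(x)^2/2$. Otherwise $|v(x)|\le4F\eta|e(x)|/\varrho$. In both cases $D_x\ge\mu v(x)^2/2-A\eta^2e(x)^2$.

The Lipschitz bound on $G_x$ gives $\cR(f)-\cR(g)\le\E[G_X(e)v]+\frac{\bar p}2\|v\|^2$. Since $\lambda\bar p/2\le\mu/4$, Lemma~\ref{lem:conc} shows that every $f\in\mathcal C_t$ satisfies
\begin{equation}\label{eq:low}
Q_n^\lambda(f;g)\ge\lambda\{\cR(f)-\cR(g)\}-A\eta^2\|e\|^2-\nu .
\end{equation}

Let $k=T-t+1$. By Lemma~\ref{lem:approx} and Assumption~3, some $u\in\cF(W_0,\lceil L_n/k^2\rceil)$ has $\Delta_t^2:=\|u-f^*\|^2\le Ck^{8s/d}r_n$. Consider the candidate $\bar f=g+\eta(u-g)$. Convexity gives $\E[G_X(e)(u-g)]\le\cR(u)-\cR(g)$. Also $\|\bar f-g\|^2\le2\eta^2(\Delta_t^2+\|e\|^2)$ and $\mu\le M$. Hence
\begin{equation}\label{eq:up}
Q_n^\lambda(\bar f;g)\le-\lambda\eta\cR(g)+2M\eta^2\|e\|^2+C\Delta_t^2+\nu .
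\end{equation}

Condition \eqref{eq:weak} implies $Q_n^\lambda(\hat g_t;g)\le\gamma Q_n^\lambda(\bar f;g)$. Together with \eqref{eq:low} and \eqref{eq:up}, this yields
\[
\lambda\{\cR(\hat g_t)-\cR(g)\}\le-\gamma\lambda\eta\cR(g)+(A+2M)\eta^2\|e\|^2+C\Delta_t^2+2\nu .
\]
Now $\|e\|^2\le2\cR(g)/m$ and $\eta\le\eta_0\gamma\lambda$, so
\[
\cR(\hat g_t)\le\Big(1-\frac{\gamma\eta}2\Big)\cR(\hat g_{t-1})+C(\Delta_t^2+\nu).
\]
By the choice of $T$, we have $(1-\gamma\eta/2)^T\le1/n$. Iterating,
\[
\cR(\hat g_T)\le\frac Cn+C\sum_{k\ge1}\Big(1-\frac{\gamma\eta}2\Big)^{k-1}\big(k^{8s/d}r_n+\nu\big)\le C\Big(r_n+\frac\delta n\Big).
\]
This bounds $\|\hat g_T-f^*\|^2$, and Lemma~\ref{lem:conc} then bounds $\|\hat g_T-f^*\|_n^2$.
\end{proof}

\end{document}
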